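# The Smallest Critical Relative Loss of Dominating Estimators for Minimum-Variance Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical relative loss of a portfolio estimator states how inefficient naive diversification must be before the estimator is guaranteed to do at least as well in expectation. We determine how small it can be among all estimators of the minimum-variance portfolio that are never worse than the traditional one. Returns are independent and normal with unknown mean and covariance matrix, there are $n$ observations, and the number $d$ of assets tends to infinity. If $n-d\in\{2,3,4\}$, the smallest critical relative loss grows like $d$. If $n-d=k\ge5$ is fixed, it vanishes like $d^{1-k/4}$. If $n/d\to q\in(1,\infty)$, it vanishes exponentially, and we find the exact exponent. The upper bounds come from an explicit estimator with small-sample guarantees. For 120 observations and 100 assets its critical relative loss is at most 1%, compared with 377% for the estimator of Frahm and Memmel.

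**JEL classification:** C13, G11.

**Keywords:** Critical relative loss, Lower bound, Minimum-variance portfolio, Naive diversification, Shrinkage estimator.

## 1 Motivation

An estimator for the minimum-variance portfolio (MVP) has two natural competitors. One is the traditional estimator, which is computed from the sample covariance matrix. The other is a fixed reference portfolio, usually the equally weighted one, which is hard to beat in practice (DeMiguel et al., 2009).

Frahm and Memmel (2010) construct shrinkage estimators that always beat the first competitor in expectation. They compare their modified estimator with the second competitor through the *critical relative loss*. This is the level of the reference portfolio's relative loss $\tau_R$ above which estimation pays. With $n=120$ observations they find 21% for $d=50$ assets and 377% for $d=100$ assets. If $n/d\to q$, their asymptotic loss lies below every $\tau_R>0$ only for $q\ge2$. These findings suggest that an investor with a short history must choose which competitor to beat. We ask when this choice is really necessary.

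Estimating the MVP amounts to a regression with normal regressors. In that model least squares is minimax (see Mourtada, 2022, for general designs), and dominating estimators go back to Stein (1960) and Baranchik (1973). The closest later results are those of Dicker (2013) and Bodnar et al. (2018). They show that a better shrinkage weight attains the limiting loss
$$\frac{\tau_R}{1+(q-1)\tau_R},\tag{1}$$
which lies below $\tau_R>0$ for every $q>1$. Dicker also proves asymptotic optimality among linearly equivariant estimators. In Dicker (2011, Corollary 2) he proves dominance for large $n$ when $d/n$ stays away from 0 and 1. These results do not determine the smallest critical relative loss, and they do not cover bounded $n-d$.

We go beyond this work in three respects:

- (i) we find the exact *number of observations* needed to meet both competitors as $d\to\infty$,
- (ii) we find the *optimal rate* of the critical relative loss among all dominating estimators, and
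- (iii) we give a *feasible* estimator with guarantees that can be checked for given $n$ and $d$.

**ad i.** Under normality and for $n\ge d+2$, the critical relative loss of a dominating estimator can tend to zero if and only if eventually $n\ge d+5$. For $n=d+4$ it is at least of order $d$. One more observation brings it down to the order $d^{-1/4}$.

**ad ii.** We obtain the exact order for fixed $n-d\geq2$, and the exact exponent whenever $n\ge d+5$. For example, the optimum for $n=2d$ is $(3/4)^{d/4+o(d)}$. The lower bounds assume neither equivariance nor any particular form of shrinkage.

**ad iii.** The two values quoted above, 21% and 377%, can be reduced to at most 1.5% and 1% without giving up dominance.

Several of our tools are classical. We evaluate risks by Poisson mixtures and integration by parts, as in Baranchik (1973) and Stein (1981). The lower bounds use the Hunt–Stein argument (Kiefer, 1957) for the triangular group. Choosing a prior that restores full invariance after this reduction is an idea of Giri et al. (1963) and Giri and Kiefer (1964). Change-of-measure arguments for competing risk requirements are familiar from Brown and Low (1996).

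## 2 Preliminaries

### 2.1 Notation and Assumptions

We work in the model of Frahm and Memmel (2010).

- **A1.** The returns $R_1,\dots,R_n$ are independent and $\mathcal N_d(\mu,\Sigma)$-distributed.
- **A2.** The vector $\mu$ and the positive-definite matrix $\Sigma$ are unknown and unrestricted.
- **A3.** We have $d\ge4$ and $n\ge d+2$.

These assumptions hold throughout. Put
$$p=d-1,\qquad k=n-d,\qquad m=p+k=n-1,\qquad r=\frac p{k-1}.$$

A portfolio is a vector $v$ with $v'\mathbf 1=1$. Its relative loss is $v'\Sigma v/\sigma^2-1$, where $\sigma^2=1/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. We fix a reference portfolio $w_R$ and write $\tau_R$, or simply $\tau$, for its relative loss.

An estimator $\hat w$ is any measurable, possibly randomized, portfolio-valued function of the returns. Its expected relative loss is denoted by $\mathcal R(\hat w)$. The traditional estimator is $\hat w_T=\hat\Sigma^{-1}\mathbf 1/(\mathbf 1'\hat\Sigma^{-1}\mathbf 1)$, where $\hat\Sigma$ is the sample covariance matrix. It satisfies $\mathcal R(\hat w_T)=r$ for all parameters.

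The critical relative loss of $\hat w$ is
$$\tau^*(\hat w)=\inf\{t\ge0:\ \mathcal R(\hat w)\le\tau_R\text{ for all }(\mu,\Sigma)\text{ with }\tau_R\ge t\}.$$
The object of this paper is
$$\tau^*_{n,d}=\inf\{\tau^*(\hat w):\ \mathcal R(\hat w)\le r\text{ for all }(\mu,\Sigma)\}.$$
The traditional estimator shows that $\tau^*_{n,d}\le r$.

Our rates are expressed through
$$I(x)=\frac m2\log\frac{k(1+x)}m-\frac p2\log\frac{kx}p,\qquad T_\lambda=\frac pk\Big(1+\frac{\lambda m}k\Big),$$
and
$$I_*=I(T_1)=\frac k2\log\frac mk-\frac p2\log\Big(1+\frac km\Big).$$
We write $Dh(x)=xh'(x)$. The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $\asymp$ means that a ratio lies between two such constants.

### 2.2 Two Risk Inequalities

In this subsection and in Section 3, let $d\ge8$ and $n\ge d+3$. Define
$$\ell(x)=(k-2)x-(p+2),\qquad N=\frac{(m-4)(p-2)}{k-1},\qquad \Lambda=N-4,$$
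$$x_0=\frac{p+2}{k-2},\qquad T=\frac{\Lambda+p+2}{k-2},\qquad a=\frac{\Lambda}{2(1+T)},\qquad K=\frac{m(p+2+2a)}{k-1}.$$
Then $\ell(x_0)=0$, $\ell(T)=\Lambda>0$ and $K\ge N\ge p-2$.

Let $\hat\tau_R=w_R'\hat\Sigma w_R/(\hat w_T'\hat\Sigma\hat w_T)-1$. For a function $\psi:(0,\infty)\to[0,1]$ put
$$\kappa=1-\psi,\qquad g=1-\kappa^2,\qquad \hat w_\psi=\kappa(\hat\tau_R)\,w_R+\psi(\hat\tau_R)\,\hat w_T.$$
Let $J$ be a negative binomial variable with
$$\pi_j=P(J=j)=\binom{m/2+j-1}{j}\frac{\tau^j}{(1+\tau)^{m/2+j}}.$$
Given $J$, let $F\sim\chi^2_{p+2+2J}/\chi^2_k$, with independent numerator and denominator.

**Theorem 1**

*Let $\psi$ be continuous and piecewise continuously differentiable, with $(1+x)D\psi$ bounded. Suppose that $D\psi\le\kappa$ and $Dg\le ag$. Define*
$$\Psi=(\ell+N+4)\kappa+4(1+x)D\psi-2N,\qquad \Phi=\ell g-2(1+x)Dg-K\psi^2 .$$
*Then*
$$\mathcal R(\hat w_\psi)\le r+\frac{E\{\kappa(F)\Psi(F)\}}{m-4}\qquad\text{and}\qquad \mathcal R(\hat w_\psi)\le\tau_R-\frac rK\,E\{\Phi(F)\}.$$

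This theorem and all later ones are proved in the appendix.

Thus $\Psi\le0$ takes care of the traditional estimator, and $\Phi\ge0$ would take care of the reference portfolio. We shall enforce the first inequality everywhere and the second above a cutoff.

## 3 The Dominant Estimator

### 3.1 Small-Sample Properties

Define
$$W(x)=\frac{2x^{p/2+1}(1+x)^{-m/2}}{\mathrm{Beta}(p/2+1,k/2)},\qquad G(x)=\frac{W(T)}{W(x)},\qquad Q(x)=\int_x^T\frac{G(y)}{2y(1+y)}\,dy .$$
Note that $D\log G=\ell/\{2(1+x)\}$, which is an increasing function, and that $Q(x)=\int_x^TdG/\ell$.

The estimator depends on two constants $s>0$ and $u\in(x_0,T)$. Put
$$\beta=\Lambda-\frac{4(1+T)}{s(s+2)},\qquad g_T=\frac{s(s+2)}{(1+s)^2}.$$
We require the following conditions, which involve no unknown quantity.

- **C1.** $K\le2(k-2)T$ and $Ks/(s+2)\le\beta\le\Lambda/2$.
- **C2.** $G(u)+\beta Q(u)\le1$.

Let $\hat w_{s,u}$ be the estimator $\hat w_\psi$ with the shrinkage weight
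$$\kappa(x)=\begin{cases}\dfrac{T}{(1+s)x},&x\ge T,\\[2ex] \Big(1-\dfrac{g_T\,G(x)}{1-\beta Q(x)}\Big)^{1/2},&u\le x\le T,\\[2ex] \kappa(u),&x\le u.\end{cases}$$

Above $T$ this is a James–Stein weight. Below $T$ the share of the traditional estimator falls rapidly, but a small positive share $\psi(u)$ always remains. When $\tau_R$ is small, the gain from this share pays for the rare samples in which $\hat\tau_R$ is misleadingly large.

**Theorem 2**

*Let $d\ge8$ and $n\ge d+3$, and suppose that C1 and C2 hold. Then $\mathcal R(\hat w_{s,u})<r$ for all $(\mu,\Sigma)$. Put*
$$\eta=\frac{K\psi(u)}{2-\psi(u)},\qquad \gamma=\frac{(m+2)u}{(p+2)(1+u)}.$$
*Then $\tau^*(\hat w_{s,u})\le t$ for every $t>0$ such that $t(\gamma-1)<1$ and*
$$mt\Big\{1-\frac{p+4+(m+2)t}{(k-2)u}\Big\}\ \ge\ \eta+W(u)\{1-t(\gamma-1)\}^{-m/2}.\tag{2}$$

Table 1 applies the theorem to ten years of monthly data. It needs no numerical integration, because the bound $Q(u)\le1/\ell(u)$ suffices. In both rows C1 and C2 hold, the left side of (2) exceeds 0.75, and the right side is below 0.69.

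| $d$ | $s$ | $u$ | $T$ | $K$ | $\beta$ | $G(u)$ | $W(u)$ | $\eta\le$ | $t$ | Frahm–Memmel |
|---|---|---|---|---|---|---|---|---|---|---|
| 50 | 0.08 | 1.4 | 1.843 | 133.0 | 5.99 | 0.0465 | 0.299 | 0.257 | **1.5%** | 21% |
| 100 | 0.14 | 18 | 38.01 | 726.2 | 62.3 | 0.00638 | 0.278 | 0.372 | **1%** | 377% |

Table 1: Upper bounds $t$ on the critical relative loss of $\hat w_{s,u}$ for $n=120$. The last column contains the simulated values in Table 2 of Frahm and Memmel (2010).

### 3.2 Large-Sample Properties

For large $d$ the two conditions can be met as soon as $n\ge d+5$.

**Theorem 3**

*There are absolute constants $d_0$ and $C$ with the following property. Let $d\ge d_0$ and $n\ge d+5$, and put $s=(1+p^{-1/2})/a$. Then the equation $G(u)=e^{-I_*/2}$ has a solution $u\in(x_0,T)$, conditions C1 and C2 hold, and*
$$\tau^*(\hat w_{s,u})\le C\,r\,e^{-I_*/2}.$$
*In particular, $\tau^*(\hat w_{s,u})=O(d^{-1/4})$ uniformly in $n\ge d+5$.*

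## 4 Naive Diversification vs. Arbitrary Estimators

### 4.1 A Fixed Number of Spare Observations

The restriction $n\ge d+5$ cannot be removed by any other method.

**Theorem 4**

*Fix $k=n-d\ge2$. As $d\to\infty$,*
$$\tau^*_{n,d}\asymp\begin{cases}d,&k\in\{2,3,4\},\\ d^{\,1-k/4},&k\ge5,\end{cases}$$
*with constants depending on $k$. For each fixed $L\ge1$, the lower bounds also hold for $\tau^*(\hat w)$ whenever $\mathcal R(\hat w)\le Lr$ for all $(\mu,\Sigma)$. The constants then depend on $k$ and $L$.*

For $n\le d+4$, a dominating estimator can therefore reduce the critical relative loss of the traditional estimator by a bounded factor only. Tolerating a fixed multiple of the traditional estimator's expected loss does not change this.

### 4.2 A Growing Number of Spare Observations

The next theorem shows that a substantial gain at one level of $\tau_R$ forces a lower bound on the critical relative loss.

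**Theorem 5**

*Fix $\lambda>0$ and $\delta\in(0,1)$, and let $d\to\infty$ and $n-d\to\infty$. For each $(n,d)$ let $\hat w$ be an estimator with $\sup_{\mu,\Sigma}\mathcal R(\hat w)<\infty$. Suppose that*
$$\mathcal R(\hat w)\le(1-\delta)\tau_R\qquad\text{whenever }|\tau_R-\lambda r|\le\delta\lambda r .$$
*Then $\tau^*(\hat w)\ge r\exp\{-I(T_\lambda)/2-o(I_*)\}$.*

A dominating estimator satisfies this hypothesis for every $\lambda>1$ and a suitable $\delta$. This gives a bound that matches Theorem 3.

**Theorem 6**

*Along every sequence with $d\to\infty$ and $n\ge d+5$,*
$$\tau^*_{n,d}=r\exp\{-(\tfrac12+o(1))\,I_*\}.$$
*In particular, if $n/d\to q\in(1,\infty)$, then*
$$-\frac1d\log\tau^*_{n,d}\longrightarrow\frac14\Big\{(q-1)\log\frac q{q-1}-\log\Big(2-\frac1q\Big)\Big\}.$$

The optimal exponent has a price. Let $n/d\to q\in(1,\infty)$. By Theorem 5, an estimator that attains the exponent cannot save a fixed fraction of $\tau_R$ uniformly near $\lambda r$ for any $\lambda<1$.

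Conversely, consider an estimator whose expected relative loss is bounded and converges to (1), uniformly over the parameters with $\tau_R$ in any compact subset of $(0,\infty)$. Letting $\lambda\downarrow0$ in Theorem 5 shows that its critical relative loss is at least $e^{-o(d)}$. Attaining (1) and attaining the optimal exponent are thus incompatible goals. We do not claim that $\hat w_{s,u}$ dominates the earlier shrinkage estimators.

## 5 Conclusion

With independent normal returns and many assets, one estimator can always beat the traditional MVP estimator in expectation and also match every reference portfolio towards which it is shrunk, unless that portfolio is already almost optimal. Among sample sizes $n\ge d+2$, this is possible exactly for $n\ge d+5$. We have determined the smallest critical relative loss up to constants for fixed $n-d$, and its exponent in general. Table 1 shows that the reduction is already large for common sample sizes.

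## Appendix

### The regression form

Let $\Delta=[\mathbf 1\ \ {-I_p}]$, $X_i=\Delta R_i$ and $Y_i=w_R'R_i$. The pair $(X_i,Y_i)$ is an invertible linear image of $R_i$. Every portfolio equals $w_R-\Delta'b$ for a unique $b\in\mathbb R^p$, and its return is $Y_i-b'X_i$. Its relative loss is $(b-b^*)'\Omega(b-b^*)/\sigma^2$. Here $\Omega=\operatorname{Var}(X_i)$, while $b^*$ and $\sigma^2$ are the slope and the residual variance in the regression of $Y_i$ on $X_i$.

Let $S_{XX},S_{XY},S_{YY}$ be the centered sums of products. Write $S_{XX}=UU'$, where $U$ is lower triangular with positive diagonal. Put
$$z=U^{-1}S_{XY},\qquad S=S_{YY}^{1/2},\qquad B=S^2-\|z\|^2 .$$
The traditional estimator corresponds to $b=U'^{-1}z$, and $\hat\tau_R=\|z\|^2/B$.

Let $P_\theta$ denote the law for $\Omega=I_p$, $\sigma=1$ and $b^*=\theta$, so that $\tau=\|\theta\|^2$. By Bartlett's decomposition, the entries of $U$ are independent under $P_\theta$, with $U_{jj}^2\sim\chi^2_{m-j+1}$ and $U_{ij}\sim\mathcal N(0,1)$ for $i>j$. Moreover,
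$$z=U'\theta+\xi,\qquad \xi\sim\mathcal N_p(0,I_p),\qquad B\sim\chi^2_k,$$
where $U$, $\xi$ and $B$ are independent.

Let $\mathcal G$ be the group of maps $(X,Y)\mapsto(AX+c_1,\varsigma Y+c_2)$, where $A$ is lower triangular with positive diagonal and $\varsigma>0$. It acts on slopes by $b\mapsto\varsigma A'^{-1}b$, and it preserves relative losses and $\tau_R$. Every parameter can be moved by $\mathcal G$ to one with $\Omega=I_p$ and $\sigma=1$. The estimators $\hat w_\psi$ are equivariant, so their risks can be computed under $P_\theta$.

**Lemma 1**

*Let $\Gamma:[0,\infty)\to[0,\infty)$. Suppose that some estimator satisfies $\mathcal R(\hat w)\le\Gamma(\tau_R)$ for all $(\mu,\Sigma)$. Then there is a measurable $\mathbb R^p$-valued function $\alpha$ such that*
$$b=S\,U'^{-1}\alpha(z/S)$$
*satisfies $E_\theta\|b-\theta\|^2\le\Gamma(\|\theta\|^2)$ for all $\theta\in\mathbb R^p$.*

Proof: By the Rao–Blackwell theorem we may restrict attention to nonrandomized functions of the sample means and the sums of products. This statistic has a positive continuous density on an open set that does not depend on the parameter.

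Let $\mathcal K$ be the set of such estimators $b$, modulo null sets, that obey the risk bound. It is nonempty and convex. For any one of the laws $P$, it is bounded in $L^2(P)$ and, by Fatou's lemma, closed. Hence it is weakly compact. On $\mathcal K$ the weak topology is generated by Lebesgue integrals against continuous functions with compact support. Therefore $\mathcal G$ acts on $\mathcal K$ by continuous affine maps.

The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. The group $\mathcal G$ is solvable. Applying the theorem successively along its derived series gives an element $b\in\mathcal K$ that is fixed by $\mathcal G$.

The means, $U$ and $S$ determine an element of $\mathcal G$. Together with $z/S$ they identify the sample space with the product of $\mathcal G$ and the open unit ball. In these coordinates, $U'b/S$ is almost everywhere invariant under each left translation. By Fubini's theorem it agrees almost everywhere with a function of $z/S$. Q.E.D.

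For a function $h$ we write $h_j=E\{h(F)\mid J=j\}$.

**Lemma 2**

*For measurable $\psi$ with values in $[0,1]$,*
$$\mathcal R(\hat w_\psi)=\tau E\kappa^2(F)+rE\psi^2(F)+\frac{k-2}{k-1}\,\tau\,E\{(\psi^2)_{J+1}-(\psi^2)_J\}.$$

Proof: Put $V=UU'\sim W_p(I_p,m)$. We may take $J$, given $V$, to be Poisson with mean $\theta'V\theta/2$. For $z\sim\mathcal N_p(\zeta,I_p)$ and bounded $h$, we use the identities
$$E\{h(\|z\|^2)z\}=\zeta\,Eh(\chi^2_{p+2+2J}),$$
$$E\{h(\|z\|^2)zz'\}=I_p\,Eh(\chi^2_{p+2+2J})+\zeta\zeta'\,Eh(\chi^2_{p+4+2J}),$$
where $J$ is Poisson with mean $\|\zeta\|^2/2$ (Judge and Bock, 1978, pp. 321–322). They give
$$\mathcal R(\hat w_\psi)=\tau-2\tau E\psi_J+E\{(\psi^2)_J\operatorname{tr}V^{-1}\}+\tau E(\psi^2)_{J+1}.$$
By rotation we may assume that $\theta'V\theta=\tau V_{11}$. The partitioned inverse of a Wishart matrix yields
$$E(\operatorname{tr}V^{-1}\mid V_{11})=\frac1{V_{11}}+\frac{p-1}{k-1}\Big(1+\frac1{V_{11}}\Big)=r+\frac1{k-1}\Big(\frac{m-2}{V_{11}}-1\Big).$$
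Let $\phi(V_{11})=E\{(\psi^2)_J\mid V_{11}\}$. Since $V_{11}\sim\chi^2_m$, integration by parts gives
$$E\Big\{\Big(\frac{m-2}{V_{11}}-1\Big)\phi(V_{11})\Big\}=-2E\phi'(V_{11})=-\tau E\{(\psi^2)_{J+1}-(\psi^2)_J\}.$$
Collecting terms proves the lemma. Q.E.D.

**Lemma 3**

*Let $\nu=pk/m$.*

*(a) We have $I\ge I(p/k)=0$. For each $C_1\ge1$, we have $|DI|\le2C_1\nu$ on $[p/(C_1k),\,C_1T_1]$.*

*(b) We have $I_*\ge c\nu$ with an absolute constant $c$.*

*(c) For fixed $k$, we have $I_*=(k/2)\log p+O(1)$. Moreover, $e^{-I_*}\le Cp^{-5/2}$ uniformly in $k\ge5$, and $\log p=o(I_*)$ as $p,k\to\infty$.*

Proof: The function $DI(x)=(kx-p)/\{2(1+x)\}$ is increasing and vanishes at $p/k$. Also $1+T_1=m^2/k^2$. On the interval in (a) we therefore have $p/(1+x)\le C_1\nu$ and $kx/(1+x)\le2C_1\nu$. This proves (a).

Since $T_1\ge2p/k$, we have $DI\ge\nu/6$ on $[3T_1/4,T_1]$. This proves (b).

The first claim in (c) follows from the formula for $I_*$. The other two follow from the first, because for fixed $p$
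$$2\,\frac{\partial I_*}{\partial k}=\log\frac mk-\frac{2(m-k)}{m+k}\ge0 .$$
Q.E.D.

### Proof of Theorem 1

The density of $F$ given $J=j$ is $f_j(x)\propto x^{p/2+j}(1+x)^{-m/2-1-j}$. Direct differentiation shows that
$$f_{j+1}-f_j=-\frac{2(xf_j)'}{p+2+2j},\qquad \{2x(1+x)f_j\}'=(2j-\ell)f_j.\tag{3}$$
Let $h$ be a polynomial in $\psi$. We integrate by parts, noting that the boundary terms vanish for $k\ge3$. This gives
$$h_{j+1}-h_j=\frac{2(Dh)_j}{p+2+2j},\qquad 2j\,h_j=\{\ell h-2(1+x)Dh\}_j.\tag{4}$$
We also have $2(j+1)(1+\tau)\pi_{j+1}=\tau(m+2j)\pi_j$. For a bounded sequence $H$, it follows that
$$E\{(2J-m\tau)H_J\}=\tau E\{(m+2J)(H_{J+1}-H_J)\}=(1+\tau)E\{2J(H_J-H_{J-1})\}.\tag{5}$$
In particular, if $H\ge0$ and $2j(H_{j-1}-H_j)\le4H_j$ for all $j\ge1$, then
$$(m-4)\,\tau\,EH_J\le E\{(2J+4)H_J\}.\tag{6}$$

*First inequality.* Take $H_j=(\kappa^2)_j$. Since $D\kappa^2\ge-2\kappa^2$, (4) gives $(p+2j-4)(H_{j-1}-H_j)\le4H_j$. So (6) applies, and together with (4) it gives
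$$(m-4)\,\tau\,E\kappa^2\le E\{(\ell+4)\kappa^2+4(1+F)\kappa D\psi\}.\tag{7}$$
Here and below, functions inside expectations are evaluated at $F$.

Next take $h=1-\psi^2$ and $H_j=h_j/(p+2+2j)$. We have $Dh\ge-2\psi\kappa\ge-h$. By (4),
$$h_j-h_{j+1}\le2H_j,\qquad (p+2j-2)(H_{j-1}-H_j)\le4H_j .$$
Thus (6) gives $(m-4)\tau EH_J\le Eh$. Since $k-2\le m-4$, the last term in Lemma 2 is at most $2Eh/(k-1)$. Hence
$$\mathcal R(\hat w_\psi)-r\le\tau E\kappa^2-\frac{p-2}{k-1}\,Eh .$$
Inserting (7) and $h=\kappa(2-\kappa)$ proves the first inequality.

*Second inequality.* We have $D\psi^2\le2\psi\kappa\le g$. By Lemma 2 and (4),
$$\tau-\mathcal R(\hat w_\psi)\ge\frac p{p+2}\,\tau Eg-rE\psi^2 .$$
Now use (4), (5), the bound $Dg\le ag$, and $(m+2j)/(p+2+2j)\le m/(p+2)$. They give
$$E\{\ell g-2(1+F)Dg\}=E(2Jg_J)\le m\tau\Big(1+\frac{2a}{p+2}\Big)Eg .$$
Since $p/\{m(p+2+2a)\}=r/K$, the last two displays prove the claim. Q.E.D.

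### Proof of Theorem 2

We check the hypotheses of Theorem 1 and show that $\Phi\ge0$ on $(u,\infty)$. On $(0,u)$ the hypotheses are trivial, because $\psi$ is constant there.

*The range $[u,T]$.* The derivative of $G+\beta Q$ has the sign of $\ell-\beta$. So this function attains its maximum at an endpoint. It equals 1 at $T$, and C2 gives $G+\beta Q\le1$ throughout. Hence $\kappa$ is well defined and $0<g\le g_T$. Differentiation gives
$$2(1+x)Dg=\ell g-\beta g^2/g_T .$$
Since $\beta>0$ and $\ell/(1+x)$ is increasing, we get $Dg\le ag$. Using also $\beta\le\Lambda/2$, we get
$$2\kappa D\psi=Dg\le\frac{\Lambda g-\beta g^2/g_T}{2(1+T)}\le\frac{(\Lambda-\beta)g_T}{2(1+T)}=\frac2{(1+s)^2}\le2\kappa^2 .$$
Thus $D\psi\le\kappa$. Finally, $g_T\psi^2/g^2=g_T/(2-\psi)^2\le s/(s+2)$. By C1,
$$\Phi=\beta g^2/g_T-K\psi^2\ge0 .$$

*The range $[T,\infty)$.* Write $\kappa=c_0/x$ with $c_0=T/(1+s)$. Then $D\psi=\kappa$, and $(1+x)D\psi$ is bounded. The ratio $Dg/g=2\kappa^2/g$ is decreasing, and at $T$ it equals $(\Lambda-\beta)/\{2(1+T)\}\le a$. Moreover,
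$$\frac\Phi g=\ell(x)-K\,\frac{x-c_0}{x+c_0}-\frac{4c_0^2(1+x)}{x^2-c_0^2}.$$
At $T$ this equals $\beta-Ks/(s+2)\ge0$. The last fraction is decreasing. The derivative of $K(x-c_0)/(x+c_0)$ is at most $K/(2x)\le k-2$, by C1. So $\Phi/g$ is increasing, and $\Phi\ge0$.

*Dominance.* For $x<u$ we have $D\psi=0$ and $\ell+4<N$, so $\Psi<0$. For $u<x\le T$, the inequality $\Phi\ge0$ gives
$$4(1+x)\kappa D\psi\le\ell g-K\psi^2\le N(g-\psi^2)=2N\psi\kappa .$$
Hence $\Psi\le2N\kappa+2N\psi-2N=0$. For $x\ge T$, the function $\Psi+2N=c_0\{k+2+(N-p+6)/x\}$ is decreasing, so $\Psi\le0$ there too. Theorem 1 now gives $\mathcal R(\hat w_{s,u})<r$.

*Critical relative loss.* On $(0,u)$ we have $\Phi=g(u)(\ell-\eta)$. By Theorem 1 it suffices to show that $E\{\ell(F)\mid F\le u\}\ge\eta$ for all $\tau\ge t$.

The law of $J$ has a monotone likelihood ratio in $\tau$, and the densities $f_j$ have a monotone likelihood ratio in $j$. This property passes to the mixture (Karlin, 1968). So the conditional mean is nondecreasing in $\tau$, and we may take $\tau=t$. By (3),
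$$E\{\ell(F)1_{F\le u}\}=E(2J\,1_{F\le u})-W(u)\,E\{f_J(u)/f_0(u)\}.$$
For the first term we use $1_{F\le u}\ge1-F/u$, together with
$$E(2J)=mt,\qquad E(2JF)=\frac{mt\{p+4+(m+2)t\}}{k-2}.$$
For the second term we use $f_j(u)/f_0(u)\le\gamma^j$ and $E\gamma^J=\{1-t(\gamma-1)\}^{-m/2}$. Condition (2) then gives $E\{\ell(F)1_{F\le u}\}\ge\eta\ge\eta P(F\le u)$. Q.E.D.

### Proof of Theorem 3

Let $p\to\infty$ with $k\ge5$. All constants below are absolute. To verify a statement for all large $p$, uniformly in $k$, it suffices to consider sequences along which $k$ is constant or tends to infinity.

*Condition C1.* Since $(k-2)(1+T)=\Lambda+m$, we have $a=(k-2)\Lambda/\{2(\Lambda+m)\}$. The definitions give
$$\Lambda=mr\{1+O(1/p)\},\qquad \frac1a=\frac2{k-2}+O(1/p),\qquad \frac K\Lambda=1+O\Big(\frac{1+a}p\Big).$$
We have $m\le2p$ if $k\le p$, and $\Lambda\le2p$ if $k\ge p$. Hence, for large $p$,
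$$K\le\frac{m(p+2)}{k-1}+\min(m,\Lambda)\le\{1+o(1)\}\Lambda+2p\le2(k-2)T .$$
Next, $s\le2/3+o(1)$ and
$$\frac\beta\Lambda=1-\frac2{(1+p^{-1/2})(s+2)}=\frac s{s+2}+o(1)\le\frac14+o(1).\tag{8}$$
The inequality $Ks/(s+2)\le\beta$ is equivalent to $(K/\Lambda-1)s\le2/(1+\sqrt p)$. Its left side is $O(1/p)$. Thus C1 holds.

*The cutoff.* We have $T=(p-2)(m+k-5)/\{(k-1)(k-2)\}$. So $\log(T/T_1)$ and $\log(kx_0/p)$ are both $O(1/\nu)$. Lemma 3(a) gives $I(T)=I_*+O(1)$ and $I(x_0)=O(1)$. By Stirling's formula, $W(x)\asymp k\nu^{-1/2}xe^{-I(x)}$. With Lemma 3(c), we obtain
$$W(T)\le Cmr\,e^{-I_*},\qquad G(x_0)\le Cp\,e^{-I_*}\le Ce^{-3I_*/5}.$$
Since $G$ increases to $G(T)=1$ on $[x_0,T]$, the cutoff $u$ exists for large $p$.

Write $u=x_0^{\zeta}T^{1-\zeta}$. The function $\log G$ is convex in $\log x$. Hence $-I_*/2\le\zeta\log G(x_0)$, and so $\zeta\le5/6+o(1)$. Since $T/x_0\ge2-o(1)$, we have for large $p$
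$$u/x_0\ge(T/x_0)^{1/7}\ge1.1 .\tag{9}$$

*Condition C2 for constant $k$.* Here $T/x_0\to\infty$, so (9) gives $m/u\to0$. On $[u,T]$,
$$G(y)\le(y/T)^{k/2-1}e^{m/(2u)} .$$
Integration gives $\Lambda Q(u)\le(k-2)/(k-4)+o(1)$. By (8), $\beta/\Lambda\to1/(k-1)$. Therefore
$$\beta Q(u)\le\frac{k-2}{(k-1)(k-4)}+o(1)\le\frac34+o(1).$$

*Condition C2 for $k\to\infty$.* By (9), $\ell(y)\ge(k-2)y/11$ on $[u,T]$. Hence $D\log G\ge(k-2)(p+2)/(22m)\ge2$ there, for large $p$ and $k$. It follows that $G(y)\le(y/T)^2$ and
$$\Lambda/\ell(y)\le11\,T/y\le11\,G(y)^{-1/2}.$$
Thus $\Lambda Q(u)=\int_u^T(\Lambda/\ell)\,dG\le22$. By (8), $\beta/\Lambda\to0$.

In both cases $\beta Q(u)\le4/5$ for large $p$, and $G(u)\to0$. So C2 holds.

*The bound.* We have $\psi(u)\le g(u)\le5G(u)$, $K\le Cmr$ and $W(u)=W(T)/G(u)$. Hence
$$\eta+W(u)\le Cmr\,e^{-I_*/2}.$$
Take $t=C're^{-I_*/2}$ with a constant $C'$. By Lemma 3(c), $t=O(p^{-1/4}/k)$. So $(m+2)t/p\to0$, and by (9) the braces on the left of (2) are at least $1/11-o(1)$. Also
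$$0<\gamma-1\le\frac{kT}{(p+2)(1+T)}=O(k/m),$$
so the factor multiplying $W(u)$ in (2) tends to 1. Thus (2) holds for a sufficiently large absolute constant $C'$ and all large $p$. Q.E.D.

### Proof of Theorem 4

The upper bounds follow from $\tau^*_{n,d}\le r$, Theorem 3 and Lemma 3(c).

For the lower bounds, constants may depend on $k$ and $L$. Let $\Gamma(\tau)\le Lr$ be the supremum of $\mathcal R(\hat w)$ over the parameters with $\tau_R=\tau$. Take $b$ from Lemma 1. Let $\varphi(z,B)$ be the last coordinate of $S\alpha(z/S)$, so that $b_p=\varphi/U_{pp}$.

*Step 1: reduction to one coordinate.* Let $\theta=(0,\dots,0,\vartheta)'$ and $\tau=\vartheta^2$. Let $U_1$ be the leading $(p-1)\times(p-1)$ block of $U$, and let $(v',U_{pp})$ be the last row of $U$. An index $<$ denotes the first $p-1$ coordinates. Then
$$z_<=\vartheta v+\xi_<,\qquad z_p=\vartheta U_{pp}+\xi_p,\qquad b_<=U_1'^{-1}(S\alpha_<-v\,b_p).$$
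Given $(z,B,U_{pp},U_1)$, the vector $v$ has covariance matrix $I_{p-1}/(1+\tau)$. Moreover, $U_1$ is independent of $b_p$, and $E\operatorname{tr}(U_1U_1')^{-1}=(p-1)/k$. Keeping only the conditional variance of $b_<$, we get
$$\tau-\Gamma(\tau)\le2\vartheta E_\theta b_p-E_\theta\|b\|^2\le2\vartheta E_\theta b_p-\frac{p-1}{k(1+\tau)}\,E_\theta b_p^2 .\tag{10}$$

*Step 2: an integral representation.* The vector $z_<\sim\mathcal N_{p-1}(0,(1+\tau)I_{p-1})$ is independent of $(U_{pp},z_p,B)$. Substitute
$$\tilde z=z/\sqrt{1+\tau},\qquad \tilde B=B/(1+\tau),\qquad y=U_{pp}\sqrt{1+\tau}.$$
Then $b_p=(1+\tau)\varphi(\tilde z,\tilde B)/y$ and
$$U_{pp}^2+(z_p-\vartheta U_{pp})^2=(y-\vartheta\tilde z_p)^2+\tilde z_p^2 .$$
The powers of $1+\tau$ in the transformed density cancel. With $M_j(x)=\int_0^\infty y^je^{-(y-x)^2/2}dy$, we obtain
$$E_\theta b_p^i=\frac{(1+\tau)^i}{M_k(0)}\,E_0\big\{\varphi^i\,M_{k-i}(\vartheta z_p)\,e^{-\tau B/2}\big\},\qquad i=1,2 .$$

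The even part of $M_{k-2}(x)$ is proportional to $E|x+\xi_p|^{k-2}$, so it is $\asymp(1+x^2)^{k/2-1}$. Since $M_{k-1}'=(k-1)M_{k-2}$, the odd part of $M_{k-1}(x)$ is at most $C|x|(1+x^2)^{k/2-1}$ in absolute value. Define
$$\omega_\tau=(1+\tau z_p^2)^{k/2-1}e^{-\tau B/2},\qquad A_\tau=E_0(\varphi^2\omega_\tau),\qquad Z_\tau=E_0(|\varphi z_p|\,\omega_\tau).$$
Both expectations are finite, because $b$ has finite risk. Averaging (10) over $\vartheta=\pm\sqrt\tau$ gives
$$\tau-\Gamma(\tau)\le(1+\tau)(C\tau Z_\tau-c\,pA_\tau).\tag{11}$$

*Step 3: two bounds on $A_\tau$.* Put $\tau_1=2Lr\asymp p$, and let $t>\tau^*(\hat w)$. We may assume that $t\le\tau_1$, since otherwise $t\ge cp$. For $\tau\in[t,\tau_1]$ the left side of (11) is nonnegative. At $\tau_1$ it is at least $\tau_1/2$. Hence
$$pA_\tau\le C\tau Z_\tau\quad(t\le\tau\le\tau_1),\qquad Z_{\tau_1}\ge c/p.\tag{12}$$
Under $P_0$ the variables $z_p\sim\mathcal N(0,1)$ and $B\sim\chi^2_k$ are independent. For $\tau\le\tau_1$ we have
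$$\frac{1+\tau_1z_p^2}{1+\tau z_p^2}\le(1+z_p^2)\,\frac{1+\tau_1}{1+\tau}.$$
Consequently,
$$E_0(z_p^2\omega_\tau)\le\frac C{1+\tau},\qquad E_0(z_p^2\omega_{\tau_1}^2/\omega_\tau)\le Cp^{k/2-2}(1+\tau)^{1-k/2}.$$
By the Cauchy–Schwarz inequality, $Z_\tau^2$ is at most $A_\tau$ times the first expectation, and $Z_{\tau_1}^2$ is at most $A_\tau$ times the second. With (12), this gives
$$c\,p^{-k/2}(1+\tau)^{k/2-1}\le A_\tau\le\frac{C\tau^2}{p^2(1+\tau)}\qquad(t\le\tau\le\tau_1).\tag{13}$$
At $\tau=t$ we obtain $t^2\ge c\,p^{2-k/2}(1+t)^{k/2}$. For $k\ge5$ this gives $t\ge c\,p^{1-k/4}$. For $k\le3$ it gives $t\ge cp$.

*Step 4: the case $k=4$.* By (12) and (13), $Z_\tau\ge c/p$ on all of $[t,\tau_1]$. Also
$$\int_t^{\tau_1}\omega_\tau\frac{d\tau}\tau\le\frac{\omega_t}t\min(\tau_1,2/B).$$
The density of $B\sim\chi^2_4$ at $x$ is at most $x/4$. Splitting the range of $B$ at $2/\tau_1$ and $2/t$ gives
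$$E_0\{z_p^2\,\omega_t\min(\tau_1,2/B)^2\}\le C(1+t)\{1+\log(\tau_1/t)\}.$$
The Cauchy–Schwarz inequality and the upper bound in (13) now yield
$$\frac cp\log\frac{\tau_1}t\le\int_t^{\tau_1}Z_\tau\frac{d\tau}\tau\le\frac Cp\Big(1+\log\frac{\tau_1}t\Big)^{1/2}.$$
So $\tau_1/t$ is bounded, and again $t\ge cp$. Letting $t\downarrow\tau^*(\hat w)$ completes the proof. Q.E.D.

### Proof of Theorem 5

Define $\Gamma$ and $b$ as in the previous proof, and let $t>\tau^*(\hat w)$. Constants may depend on $\lambda$ and $\delta$. We have $mr\le Cp^2$ and $\log p=o(I_*)$. So the required bound on $t$ holds if $mt>1$, and we may assume that $mt\le1$. Consider the event
$$\mathcal A=\{m\|\alpha(z/S)\|^2\ge p^{-2}\}.$$

*Step 1: $\mathcal A$ is rare under $P_0$.* Fix $\theta$ with $\|\theta\|^2=t$, and put $\bar P=(P_\theta+P_{-\theta})/2$. We have
$$dP_\theta/dP_0=\exp(\theta'Uz-\|U'\theta\|^2/2).$$
Since $\Gamma(t)\le t$, we have $E_{\pm\theta}\|b\|^2\le\pm2E_{\pm\theta}(\theta'b)$. Averaging gives
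$$\bar E\|b\|^2\le2\bar E\{\theta'b\,\tanh(\theta'Uz)\}.$$
Moreover, $\bar E(\theta'Uz)^2=mt+m(m+2)t^2\le3mt$. The Cauchy–Schwarz inequality yields $\bar E\|b\|^2\le12mt^2$.

On the other hand, $d\bar P/dP_0\ge e^{-\|U'\theta\|^2/2}$ and $\|b\|^2\ge S^2\|\alpha\|^2/\operatorname{tr}(UU')$. Under $P_0$ the variables $U$, $S^2\sim\chi^2_m$ and $z/S$ are independent. By Jensen's inequality,
$$\bar E\|b\|^2\ge mE_0\|\alpha\|^2\;E\,\frac{e^{-\|U'\theta\|^2/2}}{\operatorname{tr}(UU')}\ge mE_0\|\alpha\|^2\;\frac{e^{-1/2}}{mp}.$$
Markov's inequality now gives
$$P_0(\mathcal A)\le20\,p^3(mt)^2.\tag{14}$$

*Step 2: $\mathcal A$ is not rare near $\lambda r$.* Let $|\|\theta\|^2-\lambda r|\le\delta\lambda r$. By Markov's inequality, $\|b-\theta\|^2\le(1-\delta/2)\|\theta\|^2$ has $P_\theta$-probability at least $\delta/2$. On this event $\|b\|^2\ge cr$. Outside $\mathcal A$, however,
$$\|b\|^2\le p^{-2}(S^2/m)\operatorname{tr}(UU')^{-1}.$$
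The two random factors have means $1+\|\theta\|^2\le Cp$ and $r$. So the right side is $O_P(r/p)$. Hence $P_\theta(\mathcal A)\ge\delta/2-o(1)$, uniformly in such $\theta$.

*Step 3: a prior that makes $z$ spherical.* Put $\varrho=\lambda m/(k-1)$. Draw $\theta_p,\theta_{p-1},\dots,\theta_1$ in this order, independently of $(U,\xi,B)$, by
$$\theta_j=\pm\sqrt{\varrho_j\zeta_j},\qquad \varrho_j=\varrho-\sum_{i>j}\theta_i^2 .$$
The signs are fair, $\zeta_j$ has the beta distribution with parameters $1/2$ and $(m-j)/2$, and all these variables are independent. Then $U_{jj}^2\zeta_j\sim\chi^2_1$.

Condition on $\theta_{j+1},\dots,\theta_p$ and on the columns $j+1,\dots,p$ of $U$. The two terms in
$$(U'\theta)_j=U_{jj}\theta_j+\sum_{i>j}U_{ij}\theta_i$$
are then independent centered normal variables with variances $\varrho_j$ and $\varrho-\varrho_j$. The later coordinates of $U'\theta$ are fixed by the conditioning. Therefore $U'\theta\sim\mathcal N_p(0,\varrho I_p)$.

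Since $\|U'\theta\|^2/\|\theta\|^2\sim\chi^2_m$, it follows that $\|\theta\|^2/(\lambda r)\to1$ in probability. Let $\tilde P$ be the mixture of the laws $P_\theta$ under this prior. Step 2 gives $\tilde P(\mathcal A)\ge\delta/2-o(1)$.

*Step 4: change of measure.* Under $\tilde P$, the vector $z\sim\mathcal N_p(0,(1+\varrho)I_p)$ is independent of $B$. The event $\mathcal A$ depends only on the direction of $z$ and on $\hat\tau_R=\|z\|^2/B$. Under both $P_0$ and $\tilde P$, the direction is uniform and independent of $\hat\tau_R$. Under $P_0$, the density of $\log\hat\tau_R$ is proportional to $e^{-I(\hat\tau_R)}$. The likelihood ratio of these statistics is thus
$$\exp\{I(\hat\tau_R)-I(\hat\tau_R/(1+\varrho))\}\le e^{I(\hat\tau_R)}.$$
Since $p,k\to\infty$, we have $\hat\tau_R/T_\lambda\to1$ in $\tilde P$-probability. By Lemma 3, $I(\hat\tau_R)\le I(T_\lambda)+o(I_*)$ with $\tilde P$-probability tending to one. Together with (14), this gives
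$$\delta/2-o(1)\le20\,p^3(mt)^2\,e^{I(T_\lambda)+o(I_*)}.$$
The claim follows from $mr\le Cp^2$ and $\log p=o(I_*)$. Q.E.D.

### Proof of Theorem 6

The upper bound follows from Theorems 2 and 3, since $I_*\to\infty$. For the lower bound we may assume that $k$ is constant or tends to infinity. If $k$ is constant, we apply Theorem 4 and Lemma 3(c).

If $k\to\infty$, fix $\lambda\in(1,2]$ and choose $\delta>0$ with $\lambda(1-\delta)^2\ge1$. Every estimator with $\mathcal R(\hat w)\le r$ then satisfies the hypothesis of Theorem 5. By Lemma 3, $I(T_\lambda)\le(1+C\log\lambda)I_*$ with an absolute constant $C$. Letting $\lambda\downarrow1$ proves the first claim. The second follows from the formula for $I_*$ and $r\to1/(q-1)$. Q.E.D.
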